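\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ra}{\rightarrow}
\newcommand{\tO}{\tilde{O}}
\newcommand{\vx}[1]{\langle #1\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vc}{\mathit{vc}}
\newcommand{\Xl}{X_{\mathrm{lo}}}
\newcommand{\Xh}{X_{\mathrm{hi}}}

\title{Work-Optimal Conjunctive Predicate Detection\\ in $O(n^2+n\log m)$ Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjunctive predicate on $n$ processes with at most $m$ states each can be detected with $O(mn^2)$ work. The known parallel algorithms that come close to this work have time bounds of at least $\sqrt m$. We give three algorithms whose time depends only polylogarithmically on $m$. The first is deterministic, uses $O(mn^2)$ work and space, and takes $O(n^2+n\log m)$ time, where R.~Garg's work-optimal algorithm takes $O(mn)$. The second is randomized and takes $n\,\mathrm{polylog}(mn)$ time with $\tO(mn^2)$ work. The third is randomized and takes $\mathrm{polylog}(mn)$ time for all $m$ and $n$. Its work is $O(mn^2)$ when the input lists every state of the computation, and $O(mn^3)$ when it lists only the states that satisfy their local predicates. In each case $m$ counts the listed states.
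\end{abstract}

\section{Introduction}

One run of a distributed program is compatible with many interleavings of its events, and an error may be visible in only a few of them. Predicate detection asks whether some interleaving passes through a global state that satisfies a given condition. The general problem is NP-complete \cite{CG98}. For a conjunction of local conditions, on $n$ processes with at most $m$ states each, it has a sequential $O(mn^2)$ algorithm \cite{GW94}.

Garg and Garg \cite{GG19} placed the conjunctive case in \textit{NC}, using $O(m^3n^3\log mn)$ work. R.~Garg then brought the work down to the sequential bound, which is optimal for algorithms that compare states (see \cite{Garg20}).

\medskip\noindent
\textbf{Theorem (Garg \cite{Garg20}).} On the common CRCW PRAM, the deterministic algorithm \textit{OptDetect} detects a conjunctive predicate with $O(mn^2)$ work and space in $O(mn)$ time. The randomized algorithm \textit{JLSDetect} does so with $\tO(mn^2)$ work in $(mn)^{1/2+o(1)}$ time.
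\medskip

That paper points out that $m$ is usually far larger than $n$. It asks whether $O(mn^2)$ work can be combined with polylogarithmic time.

Detection reduces to reachability in a graph with $O(mn)$ vertices and $O(mn^2)$ edges, so later progress on parallel reachability also applies. Let $\omega$ be the matrix multiplication exponent. With $\tO(mn^2)$ work, the algorithm of Ashvinkumar, Bernstein, Probst Gutenberg and Saranurak \cite{ABPS26} takes time $m^{1/2}n^{(\omega-2)/(2\omega-2)}(mn)^{o(1)}$. The recent bound $\omega\le 9/4$ \cite{Ope26,Pass26} makes the exponent of $n$ at most $1/10$, but the factor $\sqrt m$ remains for every $\omega$. In polylogarithmic time, matrix squaring and the algorithm of Kogan and Parter \cite{KP26} use $(mn)^{\omega+o(1)}$ work in the worst case, and the algorithm of Lifshitz \cite{Lif26} uses $\tO(m^2n^3)$. These bounds are at least quadratic in $m$.

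We remove the polynomial dependence of the time on $m$ while keeping the work linear, or nearly linear, in $m$. Two input conventions need to be distinguished. A \emph{filtered trace}, the convention of \cite{Garg20}, lists only the states whose local predicate is true. A \emph{full trace} lists every state with the value of its local predicate. In both, $m$ bounds the number of listed states per process. Throughout, $\tO$ hides factors polylogarithmic in $mn$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Trace & Work & Time & Randomized\\ \hline
\textit{ParallelCut} \cite{GG19} & either & $O(m^3n^3\log mn)$ & $O(\log mn)$ & no\\
\textit{OptDetect} \cite{Garg20} & either & $O(mn^2)$ & $O(mn)$ & no\\
\textit{JLSDetect} \cite{Garg20,JLS19} & either & $\tO(mn^2)$ & $(mn)^{1/2+o(1)}$ & yes\\
Using \cite{ABPS26} & either & $\tO(mn^2)$ & $m^{1/2}n^{1/10}(mn)^{o(1)}$ & yes\\
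Matrix squaring & either & $(mn)^{\omega+o(1)}$ & $\tO(1)$ & no\\
Using \cite{Lif26} & filtered & $\tO(m^2n^3)$ & $\tO(1)$ & no\\
Using \cite{Lif26} & full & $\tO(m^2n^2)$ & $\tO(1)$ & no\\ \hline
\textbf{Here:} \textit{WindowDetect} & either & $O(mn^2)$ & $O(n^2+n\log m)$ & no\\
\textbf{Here:} \textit{CycleDetect} & either & $\tO(mn^2)$ & $\tO(n)$ & yes\\
\textbf{Here:} \textit{HubDetect} & filtered & $O(mn^3)$ & $\tO(1)$ & yes\\
\textbf{Here:} \textit{HubDetect} & full & $O(mn^2)$ & $\tO(1)$ & yes\\ \hline
\end{tabular}
\caption{Parallel bounds for conjunctive predicate detection.}\label{tab}
\end{table}

We prove the following three theorems, all on the common CRCW PRAM.

\begin{theorem}\label{t1}
On a filtered or full trace, \textit{WindowDetect} deterministically detects a conjunctive predicate in $O(n^2+n\log m)$ time, with $O(mn^2)$ work and space.
\end{theorem}

\begin{theorem}\label{t2}
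On a filtered or full trace, \textit{CycleDetect} detects a conjunctive predicate in $\tO(n)$ time with $\tO(mn^2)$ work, with high probability in $mn$.
\end{theorem}

\begin{theorem}\label{t3}
\textit{HubDetect} detects a conjunctive predicate in $\mathrm{polylog}(mn)$ time, with $O(mn^2)$ work on a full trace and $O(mn^3)$ work on a filtered trace, with high probability in $mn$. It can be made deterministic at the cost of a polylogarithmic factor in the work.
\end{theorem}

Theorem~\ref{t1} replaces $m$ by $n+\log m$ in the time of \textit{OptDetect} and keeps its work and space bounds. Theorem~\ref{t2} improves on \textit{JLSDetect} for $m\ge n^{1+\varepsilon}$, and on the bound from \cite{ABPS26} for $m\ge n^{1.8+\varepsilon}$, for any fixed $\varepsilon>0$. The question of \cite{Garg20} therefore has a positive answer for filtered traces with $n\le\mathrm{polylog}(m)$, by Theorem~\ref{t1}. By Theorem~\ref{t3}, it has a positive answer for all full traces if randomization is allowed. We do not settle it for filtered traces with large $n$.

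Our algorithms use two properties that general graphs lack. The graph of a computation is covered by $n$ paths, and at most $n$ vertices have an edge that crosses any given moment in the forward direction. Several of our tools are borrowed. Storing a reachable set by one vertex per chain is classical \cite{Jag90}. Section~\ref{s:cycle} uses the directed clustering of Pachocki et al.\ \cite{PRSTV18}. Section~\ref{s:hub} combines a separator recursion, as in Cohen \cite{Coh96}, with the sampling of Ullman and Yannakakis \cite{UY91} and the tree search of Lifshitz \cite{Lif26}.

\section{Our Model}

Processes $P_1,\dots,P_n$ communicate by asynchronous messages. Each runs through a sequence of local states, and consecutive states are separated by an event that receives at most one message. The happened-before order $\ra$ is the least transitive relation that contains the order of states on each process and, for each message, puts the state before its send ahead of the state after its receive.

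The listed states of $P_i$ are $(i,1),\dots,(i,m_i)$, where $m_i\le m$. We assume $m_i\ge1$ and $m,n\ge2$. As in \cite{Garg20}, states come with vector clocks: $\vc[i,j][p]$ is the number of listed states of $P_p$ that happened before $(i,j)$. (If the clocks also count omitted states, merge the $p$-th clock entries along $P_i$ with those along $P_p$, for each pair $i,p$. This yields $\vc$ with $O(mn^2)$ work in $O(\log m)$ time.)

A \emph{consistent global state} consists of one state from each process, no two of them related by $\ra$. It is \emph{satisfying} if all its local predicates are true. To \emph{detect} the predicate is to return the componentwise least satisfying consistent global state, or to report that there is none.

Put $N=(m+1)n$. ``With high probability'' means with probability at least $1-N^{-c}$, for any constant $c$ fixed in advance. We use standard parallel routines for prefix operations, merging, sorting, Euler tours and batched search trees \cite{JaJa92}. In Sections~\ref{s:cycle} and~\ref{s:hub}, the cost of allocating processors and maintaining sets is absorbed by $\tO$.

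\section{Detecting Conjunctive Predicates with Chain Graphs}

An \emph{$n$-chain graph} is a directed graph whose vertices are partitioned into at most $n$ linearly ordered chains, with a \emph{chain edge} from each vertex to the one immediately below it. Its size $|G|$ counts vertices and edges. Write $u^+$ for the vertex immediately above $u$. The graph is \emph{leveled} if each vertex has a positive integer level $t(v)$, levels do not decrease going up a chain, and
\begin{equation}\label{lev}
t(v)\le t(u^+)\qquad\text{for every edge $(u,v)$ such that $u^+$ exists.}
\end{equation}
A \emph{cut} is a vertex set that contains everything below each of its vertices. We store it as the vector of its highest vertices, one per chain, allowing empty entries. A vertex set is \emph{closed} if no edge leaves it.

We use a version of the state rejection graph of \cite{GG19,Garg20}, with false states treated as in computation slicing \cite{MG03}. The graph $G$ has a vertex $\vx{i,j}$ for $0\le j\le m_i$, meaning that the first $j$ states of $P_i$ are rejected. Its \emph{sources} are the vertices $\vx{i,0}$. It has the following edges:
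\begin{itemize}
\item[(a)] from $\vx{i,j}$ to $\vx{i,j-1}$, for $j\ge1$;
\item[(b)] from $\vx{i,j}$ to $\vx{p,\vc[i,j+1][p]}$, for $j<m_i$ and $p\ne i$;
\item[(c)] from $\vx{i,j}$ to $\vx{i,j+1}$, if the local predicate is false in $(i,j+1)$.
\end{itemize}

\begin{lemma}\label{l:graph}
Let $\vx{i,x_i}$ be the highest vertex of chain $i$ that is reachable from the sources.
\begin{enumerate}
\item If $x_i=m_i$ for some $i$, there is no satisfying consistent global state. Otherwise the states $(i,x_i+1)$ form the least one.
\item $G$ is a leveled $n$-chain graph with distinct levels in $\{1,\dots,N\}$.
\item For a full trace, $G$ has a leveled $n$-chain subgraph of size $O(mn)$ in which the same vertices are reachable from the sources.
\end{enumerate}
Both graphs and their levels can be built in $O(\log N)$ time with $O(mn^2)$ work.
\end{lemma}

\begin{proof}
(1) Suppose $0\le y_i<m_i$ for all $i$, and consider the cut with highest vertices $\vx{i,y_i}$. No edge of type (c) leaves it exactly when every state $(i,y_i+1)$ is true. Clocks are monotone along a process, so no edge of type (b) leaves it exactly when $\vc[i,y_i+1][p]\le y_p$ for all $p\ne i$. This says that the states $(i,y_i+1)$ are consistent. The claim follows because the reachable set is the least closed cut that contains the sources.

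(2) Number the sources first. Then number the vertices $\vx{i,j}$ with $j\ge1$ in increasing order of $(\sum_p\vc[i,j][p],\,i)$. The sum counts the predecessors of $(i,j)$, so this order extends $\ra$, and \eqref{lev} holds for all three types of edge. The keys are already sorted along each chain. We obtain the numbers by merging every pair of chains and adding up the ranks.

(3) For $j=0$, discard the edges of type (b) out of $\vx{i,j}$. For $j\ge1$, consider those whose chain $p$ has $\vc[i,j+1][p]>\vc[i,j][p]$, and keep only the one with the highest-level head, if there is one. Every out-degree is now at most three.

Let $R$ be the new reachable set. We show by induction along $\ra$ that if $\vx{i,j}\in R$ and $(p,l)\ra(i,j+1)$, then $\vx{p,l}\in R$. This implies that $R$ is closed in $G$. Initial states have no predecessors, so let $j\ge1$. The state $(i,j)$ and its predecessors are covered, by induction, because $\vx{i,j}$ and $\vx{i,j-1}$ lie in $R$. If $(i,j+1)$ has further predecessors, then the event before it receives a message sent just after some state $(q,r)$. The further predecessors are $(q,r)$ and some predecessors of $(q,r)$. Hence the edge we kept leads to $\vx{q,r}$. Both $\vx{q,r}$ and $\vx{q,r-1}$ lie in $R$, and induction applies to $(q,r)$.
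\end{proof}

It remains to compute reachability in a leveled chain graph.

\section{\textit{WindowDetect}: A Work-Optimal Deterministic Algorithm}

We divide the levels into windows and keep one vertex per chain in each window. Doing this twice leaves a graph small enough for repeated squaring. In this section each vertex has its chain edge and at most one further edge into each chain, stored as a vector of length $n$. Vertices are indexed both by level and by position on their chain.

\begin{lemma}\label{l:compress}
Let $G$ be a leveled $n$-chain graph with $L\ge1$ levels, at most $w$ vertices per level, and a cut of sources. For any integer $b\ge1$, we can build such a graph $G'$, with fewer than $L/b$ levels and at most $n$ vertices per level, whose reachable set determines that of $G$. Building $G'$ and recovering the answer take $O(bw+n\log n+\log(Lw))$ time and $O(Lwn+n^2+Ln^3/b)$ work and space.
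\end{lemma}

\begin{proof}
Group the levels into consecutive \emph{windows} of $b$ levels. In each window except the last, call the highest vertex of each chain that meets the window a \emph{portal}. There are fewer than $nL/b$ portals. Form $G^\circ$ by deleting all edges out of portals other than chain edges. If $u$ is neither a portal nor in the last window, then $u^+$ lies in the window of $u$. By \eqref{lev}, no edge of $G^\circ$ enters a later window.

\emph{Sorting the windows.} In all windows at once, run the path-based algorithm for strong components \cite{Gab00} on the subgraph of $G^\circ$ that the window induces. This is a depth-first search that keeps its unfinished vertices in a stack of groups. If the current vertex has an edge into a group below the top one, merge the top two groups. Otherwise advance to an unvisited out-neighbor, if there is one. Otherwise retreat, and output the top group if the current vertex was its first vertex.

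Each kind of move occurs at most $bw$ times. Choosing a move requires an OR of $O(n)$ bits and finding the first nonzero bit among $O(n)$ bits. Both take constant time and $O(n)$ work \cite{FRW88}. So a window takes $O(bw)$ time and $O(bwn)$ work.

Components are output in reverse topological order. Order them by window and then by output time, and let $\sigma(v)$ be the position of the component of $v$. Then $\sigma$ never increases along an edge of $G^\circ$, and vertices with equal $\sigma$ reach each other in $G^\circ$.

\emph{Closing a cut in $G^\circ$.} Let $\mathit{up}(v)$ be the highest vertex on the chain of $v$ with the same value of $\sigma$. Let $A(v)$ be the least cut that contains $v$ and the $G^\circ$-out-neighbors of all vertices at or below $v$. Prefix operations along the chains compute both tables with $O(Lwn)$ work.

Given a cut $y$, mark all chains unsettled. While some unsettled chain meets $y$, choose such a chain $p$ whose highest vertex $y_p$ has the largest $\sigma$. Add $A(\mathit{up}(y_p))$ to $y$ and mark $p$ settled.

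Every vertex added in this step is reachable from the chosen vertex $y_p$, so its $\sigma$ is at most $\sigma(y_p)$. The chosen values of $\sigma$ therefore never increase. Every vertex above $\mathit{up}(y_p)$ has a larger $\sigma$, so a settled chain never rises again. The final cut is thus closed, and it is exactly the set reachable from the initial cut in $G^\circ$. There are at most $n$ steps, for $O(n\log n)$ time and $O(n^2)$ work.

\emph{The new graph.} Let $C_0$ be the set reachable in $G^\circ$ from the sources. For each portal $z$, let $C(z)$ be the set reachable in $G^\circ$ from $z$ and its out-neighbors in $G$. Compute all these cuts in parallel, with $O(n^2+Ln^3/b)$ work.

The vertices of $G'$ are the portals, with the inherited chains and with window numbers as levels. Its sources are the portals in $C_0$. A portal $z$ has an edge to the highest portal of $C(z)$ on each chain. If there is a next portal above $z$, it lies in the window of $z^+$, and $C(z)$ contains no vertex of a later window. So $G'$ satisfies \eqref{lev}.

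Let $R'$ be the reachable set of $G'$, and put $R=C_0\cup\bigcup_{z\in R'}C(z)$. Every vertex of $R$ is reachable in $G$. The set $R$ is closed in $G^\circ$. Every portal in $R$ belongs to $R'$, so no deleted edge leaves $R$ either. Hence $R$ is the reachable set of $G$. We compute it with one maximum per chain.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{function} WindowDetect()\\[2pt]
Step 1: Build the leveled graph $G$ of Lemma~\ref{l:graph}.\\
Step 2: Compress $G$ to $G_1$ by Lemma~\ref{l:compress}, with $b=n^2$.\\
Step 3: Compress $G_1$ to $G_2$ by Lemma~\ref{l:compress}, with $b=\lceil\log_2N\rceil$.\\
Step 4: Find the reachable set of $G_2$ by repeated squaring.\\
Step 5: Recover the reachable sets of $G_1$ and $G$, and answer by Lemma~\ref{l:graph}.
\end{minipage}}
\caption{The \textit{WindowDetect} algorithm. Steps on an empty graph are skipped.}\label{f:window}
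\end{figure}

\begin{proof}[Proof of Theorem~\ref{t1}]
The algorithm is shown in Figure~\ref{f:window}. Step two has $L\le N$ and $w=1$. It takes $O(n^2+\log N)$ time and $O(Nn)$ work, and it leaves fewer than $N/n^2$ levels. Step three has $w=n$. It takes $O(n\log N)$ time and $O(Nn)$ work, and it leaves fewer than $N/(n\log_2N)$ vertices.

For step four, let $T_a(v)$ be the cut reachable from $v$ in $G_2$ using at most $2^a$ edges other than chain edges. Prefix maxima give $T_0$. The cuts $T_a(v)$ grow as $v$ moves up its chain. Hence $T_{a+1}(v)$ is the union of $T_a(u)$ over the at most $n$ highest vertices $u$ of $T_a(v)$. One round costs $O(n^2)$ work per vertex and $O(\log n)$ time. After $\lceil\log_2N\rceil$ rounds we take the union over the sources. This step uses $O(Nn)$ work and $O(\log N\log n)$ time.

In total, the work and space are $O(Nn)=O(mn^2)$, and the time is $O(n^2+n\log N)=O(n^2+n\log m)$.
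\end{proof}

\section{\textit{CycleDetect}: A Faster Randomized Algorithm}\label{s:cycle}

A path with more than $n$ vertices visits some chain twice. If the second visit is lower, chain edges can replace the part in between. If it is higher, that part closes a cycle with the chain edges. So we can shorten long paths by finding short cycles.

We find the cycles with the clustering behind the roundtrip covers of \cite{PRSTV18}, which builds on the random shifts of \cite{MPX13}. Related decompositions are used for parallel shortcutting in \cite{HJS26,KP26}. We include a proof because we need a parallel time bound.

\begin{lemma}\label{l:cores}
Let $H$ be a directed graph with at most $N$ vertices, and let $1\le\ell\le N^{O(1)}$ be an integer. In $\tO(\ell)$ time and $\tO(|H|+\ell)$ work we can find disjoint vertex sets, called \emph{cores}, with two properties. With high probability, each core lies within a strong component. Each fixed closed walk of at most $\ell$ edges lies within one core with probability at least $1/2$.
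\end{lemma}

\begin{proof}
Put $\Lambda=\lceil\log_{10/7}N\rceil+1$, $\beta=1/(18\ell\Lambda)$ and $\rho=\lceil c\log N/\beta\rceil$, for a large constant $c$. We process a vertex set $X$, initially the whole graph, measuring distances in $H[X]$.

Search forward and backward to depth $\rho$ from $O(\log N)$ random vertices of $X$. For every $v$, this estimates the fractions of $X$ in its out-ball and its in-ball of radius $\rho$. By Hoeffding's inequality, all errors are below $0.1$ with high probability. Call $v$ a \emph{forward center} if its out-ball estimate is at most $0.6$.

Each forward center $s$ draws an independent integer $\delta_s\ge0$ with $\Pr[\delta_s\ge a]=(1-\beta)^a$. With high probability all of these are at most $\rho$. The \emph{score} of $s$ at $v$ is $\delta_s-\mathrm{dist}(s,v)$. A vertex joins the cluster of the center with the best score, with ties broken by index, provided that score is nonnegative. One breadth-first search, in which $s$ starts at round $\rho-\delta_s$, finds all clusters. Every center belongs to some cluster. Each cluster lies in the out-ball of its center, so it has at most $0.7|X|$ vertices. Form backward centers and clusters in the same way in the reversed graph.

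Assign each vertex to its forward cluster if it has one, and otherwise to its backward cluster if it has one. Recurse on these parts. The remaining vertices form a core. Both balls of each such vertex contain more than half of $X$, so any two of them reach each other. With high probability the recursion has at most $\Lambda$ levels, and we abort if it does not or if a shift exceeds $\rho$. The parts on one level are disjoint and are searched together, which gives the stated time and work.

Now let $Q$ be a closed walk of at most $\ell$ edges in $X$, and fix a vertex $v$ on it. The score of a center at any vertex of $Q$ is within $\ell$ of its score at $v$. Let $E_s$ be the event that $s$ is the best forward center at $v$ and has score at least $-\ell$. These events are disjoint. If none occurs, no vertex of $Q$ joins a forward cluster.

Given the other shifts, $E_s$ has the form $\delta_s\ge\theta$ for some $\theta\ge0$. If $\delta_s\ge\theta+2\ell+1$, all of $Q$ joins the cluster of $s$. The distribution is memoryless, so given $E_s$ this fails with probability at most $(2\ell+1)\beta\le3\ell\beta$. The same holds backward. Over all levels, $Q$ is split with probability at most $6\ell\beta\Lambda=1/3$. If it is never split and we do not abort, it ends in a core.
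\end{proof}

\begin{lemma}\label{l:short}
Let $H$ be a chain graph with at most $N$ vertices, and let $k\ge1$ be an integer. In $\tO(k)$ time and $\tO(|H|)$ work we can add $\tO(1)$ \emph{shortcut} edges out of each vertex so that the following holds with high probability. Reachability is unchanged, and if a path of $H$ from $u$ to $v$ meets at most $k$ chains, the new distance from $u$ to $v$ is $O(k\log N)$.
\end{lemma}

\begin{proof}
We may assume $k\le|H|$. Put $\lambda=\lceil\log_2N\rceil$ and $\ell=2k(\lambda+2)$. First join each vertex to the vertices $1,2,4,\dots$ positions below it. Any descent along a chain now takes at most $\lambda$ edges.

Then perform $\lambda$ phases. In each phase, run Lemma~\ref{l:cores} on the current graph $O(\log N)$ times independently, with parameter $\ell+\lambda$. Join every vertex of every core to the highest vertex of its own chain in that core. With high probability these edges preserve reachability, and any two vertices on a closed walk of at most $\ell+\lambda$ edges share a core in some run. The time, work and degree bounds follow.

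Fix a set $K$ of at most $k$ chains. Consider a path within $K$ that has at most $\ell$ edges at the start of a phase. Let $u$ be its first vertex, and let $u'$ be its last vertex on the chain of $u$. If $u'$ is at or below $u$, we can descend to it in at most $\lambda$ edges. If it is above $u$, the two lie on a closed walk of at most $\ell+\lambda$ edges. After the phase, one edge leads from $u$ to a vertex at or above $u'$, and we descend from there. Take the edge of the path that leaves $u'$, and repeat.

Each chain is handled once, so the new path stays within $K$ and has at most $k(\lambda+2)=\ell/2$ edges. Applying this to pieces of length $\ell$, a phase turns a path within $K$ of at most $2^a\ell$ edges into one of at most $2^{a-1}\ell$ edges, for $a\ge1$. A simple path starts with fewer than $2^\lambda$ edges, so at the end $\ell$ edges suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
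\textit{CycleDetect} builds $G$, applies Lemma~\ref{l:short} with $k=n$, and runs a breadth-first search from the sources to depth $O(n\log N)$. Every path meets at most $n$ chains, so the search finds the reachable set with high probability. Since $|G|=O(mn^2)$, the bounds follow.
\end{proof}

\section{\textit{HubDetect}: A Polylogarithmic-Time Algorithm}\label{s:hub}

Theorem~\ref{t3} will follow from this trade-off.

\begin{proposition}\label{p:trade}
Let $G$ be a leveled $n$-chain graph with distinct levels and at most $N$ vertices, and let $1\le h\le n$. With high probability, the set reachable from given sources can be found in $\tO(h^2)$ time with $\tO(n|G|/h)$ work. For $h=1$ the algorithm can be made deterministic.
\end{proposition}

We split the graph recursively by level. For each piece we store what is reachable from a random sample of its chains. The sets reachable from the vertices of one chain are nested, so a single forest represents all of them. This is how we avoid the factor $m$ that one tree per vertex would cost.

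\subsection{Searching many trees at once}

For a vertex set $Y$, put $\vol(Y)=\sum_{v\in Y}(1+\mathrm{outdeg}(v))$. The next lemma is the search of Lifshitz \cite[Section~3.3]{Lif26}, stated with a cost that depends on the output. We repeat his argument.

All trees are directed away from their roots. An interval of the Euler tour of a tree spans a subtree, whose root we call the \emph{representative} of the interval. Whenever we store a tree, we also store its tour, the recursive halving of the tour, and the representatives. This takes near-linear work and $\tO(1)$ time.

\begin{lemma}\label{l:trees}
Suppose we are given $q$ stored trees in a graph with at most $N$ vertices, where $q\le N^{O(1)}$. At each of its vertices, a tree is either \emph{excluded} or has a key, and this can be evaluated in $\tO(1)$ time. Keys at the same vertex are distinct, and the tree with the least key \emph{wins} there. Assume that a tree that wins at a vertex also wins at the parent of that vertex in the tree. Then the set $Y$ of vertices that have a winner, and their winners, can be found in $\tO(1)$ time with $\tO(q+\vol(Y))$ work.
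\end{lemma}

\begin{proof}
Start with the whole tour of each tree. In each round, drop the intervals whose tree is excluded at their representative. Group the others by representative, and in each group keep the intervals of the tree with the least key present. Halve the survivors, carrying single vertices over unchanged. After $O(\log N)$ rounds only single vertices remain, and we compare them once more.

A tree that wins at $v$ wins at all ancestors of $v$, so its intervals that contain $v$ are never dropped. This proves correctness. The representative $u$ of a survivor lies in $Y$. The survivors with representative $u$ are disjoint intervals of one tour, and each contains an occurrence of $u$. There are at most $1+\mathrm{outdeg}(u)$ such occurrences, so at most $\vol(Y)$ intervals survive a round.
\end{proof}

\subsection{Pieces and queries}

The first \emph{piece} is the whole vertex set. To split a nonempty piece $X$, take its $\lceil|X|/2\rceil$ vertices of lowest level. Let $Z$ contain the highest of these on each chain, and call its members the \emph{portals} of $X$. Let $\Xl$ be the rest of this lower half, and let $\Xh$ be the upper half. The children of $X$ are $\Xl$ and $\Xh$.

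The recursion has depth $O(\log N)$, and $|Z|\le n$. Every piece meets each chain in an interval, so $G[X]$ is a chain graph. For $u\in\Xl$, the vertex $u^+$ lies in the lower half. By \eqref{lev}, no edge goes from $\Xl$ to $\Xh$.

Put $k=\lceil ch\log N\rceil$ for a large constant $c$. Apply Lemma~\ref{l:short} with this $k$ to each $G[X]$. Let $\hat G_X$ be $G[X]$ together with the shortcuts of $X$ and of its descendant pieces. It has the same reachability as $G[X]$. Each vertex gains $\tO(1)$ edges in all, so within $\tO$ we may measure volume in $G$.

In each piece, make each chain a \emph{hub chain} and each portal a \emph{hub portal}, independently with probability $1/h$. With high probability a piece has $\tO(n/h)$ hubs. Any fixed collection of $k$ chains, or of $k$ portals, contains a hub with high probability. We apply this fact only to paths chosen in advance, a constant number for each piece and each pair of endpoints. A union bound covers all these uses, so from now on we assume that all of these events occur.

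Write $R_X(S)$ for the set reachable from $S$ in $G[X]$. A \emph{query} to $X$ consists of a list $S\subseteq X$ and a set $D$ that is closed in $G[X]$, given by an $\tO(1)$-time membership test. The \emph{answer} is the set $Y=R_X(S)\setminus D$, together with a forest in $\hat G_X$ that spans $Y$ and has its roots in $S$. A query procedure is \emph{efficient} if its work is $\tO(1+|S|+\vol(Y))$. We always begin by discarding $S\cap D$. Since $D$ is closed, a path that ends outside $D$ avoids $D$ altogether.

Our query procedures find part of the answer and then complete it as follows.

\begin{lemma}\label{l:union}
Let $D,U_1,\dots,U_r$ be closed in $G[X]$. For each $i$, suppose we are given disjoint stored trees of $\hat G_X$ that lie in $U_i$ and cover $U_i\setminus D$. Let there be $q$ trees in all, and let all their roots belong to a given forest $F$ in $\hat G_X$ that avoids $D$. Then $F$ can be extended, with no new roots, to span its own vertices and $Y=\bigcup_iU_i\setminus D$. This takes $\tO(1)$ time and $\tO(q+\vol(Y))$ work.
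\end{lemma}

\begin{proof}
Give the trees of $U_i$ the key $i$, and exclude all trees on $D$. Suppose a tree of $U_i$ wins at $v$, and let $u$ be the parent of $v$. Then $u\notin D$ and $u\notin U_j$ for $j<i$, because these sets are closed and do not contain $v$. So the tree wins at $u$, and Lemma~\ref{l:trees} applies. Give each vertex outside $F$ its parent in its winning tree. Following these parents stays in one tree until it meets $F$, so no cycle is created.
\end{proof}

Let $b_1,b_2,\dots$ be the vertices of a hub chain in $X$, from the bottom up, and put $R_X(b_0)=\emptyset$. The \emph{table} of the chain holds, for each $j\ge1$, a stored tree of $\hat G_X$ that is rooted at $b_j$ and spans $R_X(b_j)\setminus R_X(b_{j-1})$, unless this set is empty.

\begin{lemma}\label{l:fast}
Given the tables of the hub chains of $X$, queries to $X$ can be answered efficiently in $\tO(h)$ time.
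\end{lemma}

\begin{proof}
Run a breadth-first search from $S$ in $\hat G_X$, avoiding $D$, to the depth $O(k\log N)$ of Lemma~\ref{l:short}. Stop early if the frontier is empty. For each hub chain that the search meets, let $b$ be the highest vertex found on it. The vertices at or below $b$ that lie in $X\setminus D$ form an interval, which binary search locates. They all belong to the answer. Attach those not yet found to the search forest by chain edges. The trees of the table rooted in this interval cover $R_X(b)\setminus D$, since a tree with its root in $D$ lies in $D$. Apply Lemma~\ref{l:union} to the sets $R_X(b)$. All the trees used have distinct roots in the answer, so the procedure is efficient.

Let $s\in S$ and $v\in R_X(s)\setminus D$, and take the path from $s$ to $v$ in $G[X]$ that was chosen in advance. If it meets at most $k$ chains, the search finds $v$. Otherwise one of the first $k$ chains that it meets is a hub. The search finds the first vertex of the path on that chain, so $v\in R_X(b)$ for the corresponding $b$.
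\end{proof}

\subsection{Building the tables}

\begin{lemma}\label{l:build}
Given the tables for $\Xl$ and $\Xh$, the tables for $X$ can be built in $\tO(h^2)$ time with $\tO((n/h)\vol(X))$ work.
\end{lemma}

\begin{proof}
Give an edge cost one if its head is in $Z$, and cost zero otherwise. Let $d$ be the resulting distance in $G[X]$. Finite distances are at most $n$. A shortcut of a proper descendant of $X$ stands for a path that avoids $Z$, so using such shortcuts does not change $d$. The construction has four steps, and it uses no shortcuts of $X$ itself.

\emph{Step 1: Searching by layers.} We can answer a query in $G[X\setminus Z]$ efficiently in $\tO(h)$ time. First query $\Xh$. Then query $\Xl$, adding to its sources the heads of the edges that enter it from the first answer, and use these edges to join the two forests. This is correct because no edge returns from $\Xl$ to $\Xh$.

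Now let $D$ be closed in $G[X]$, and let layer $a$ consist of the vertices outside $D$ at distance $a$ from $S$. Its \emph{seeds} are $S\setminus D$ if $a=0$. For $a>0$, they are the portals outside $D$ and the earlier layers that have an edge from layer $a-1$. One query in $G[X\setminus Z]$ finds the rest of the layer. Its sources are the seeds and their out-neighbors, restricted to $X\setminus Z$. Its closed set is $D$ together with the earlier layers, restricted in the same way.

We stop at the first empty layer. So $O(k)$ layers take $\tO(h^2)$ time, and the work is near-linear in $|S|$ and the volume found. Joining the forests along the edges just used gives a shortest-path forest for $d$.

\emph{Step 2: Trees for the hub portals.} This step adapts the distance doubling of \cite{Lif26} to sampled sources. For every hub portal $z$, we maintain a stored shortest-path tree $T_z$ on $\{v:d(z,v)\le r\}$, along with the distances. Step 1 supplies these trees for $r=2k$.

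To pass to $r'=\lfloor3r/2\rfloor$, fix $z$ and take the trees $T_y$ of all hub portals $y$ with $r/2\le d(z,y)\le r$. Give $T_y$ the key $(d(z,y)+d(y,v),\,y)$ at $v$, and exclude it where the first entry exceeds $r'$.

We check the hypothesis of Lemma~\ref{l:trees}. Suppose $T_y$ wins at $v$, and let $(u,v)$ be its edge into $v$, of cost $\gamma$. Then $T_y$ is not excluded at $u$. If $T_{y'}$ had a smaller key at $u$, we would have
\[
d(z,y')+d(y',v)\le d(z,y')+d(y',u)+\gamma\le d(z,y)+d(y,u)+\gamma=d(z,y)+d(y,v)\le r'.
\]
Then $d(y',v)\le r'-r/2\le r$, so $v\in T_{y'}$. Also, either the second inequality is strict or $y'<y$. So $T_{y'}$ would beat $T_y$ at $v$, a contradiction.

The first entry of any key at $v$ is at least $d(z,v)$. Suppose $r<d(z,v)\le r'$, and take the shortest path from $z$ to $v$ that was chosen in advance. It has a portal at every integer distance in $[r/2,r]$. There are at least $k$ of these, so one is a hub, and the winning key at $v$ has first entry exactly $d(z,v)$. Add each such $v$ to $T_z$, with its parent in the winning tree. Following parents leads along a shortest path, inside one tree, back to the old $T_z$. So the new $T_z$ is a shortest-path tree for radius $r'$.

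A round takes $\tO(1)$ time and $\tO(\vol(X))$ work for each hub portal. After $O(\log N)$ rounds we have $r\ge n$, and $T_z$ spans $R_X(z)$.

\emph{Step 3: Slow queries to $X$.} Given $S$ and $D$, compute layers $0,\dots,k$ by step 1. Apply Lemma~\ref{l:union} to the trees $T_z$ of the hub portals found. For correctness, take the simple path, chosen in advance, from $s\in S$ to $v\in R_X(s)\setminus D$. If its cost is at most $k$, the layers contain $v$. Otherwise one of the first $k$ portals that it enters is a hub $z$. The layers contain $z$, and $T_z$ contains $v$. This procedure is efficient and takes $\tO(h^2)$ time.

\emph{Step 4: The tables.} Let $b_1,\dots,b_g$ be a hub chain in $X$. One slow query finds $R_X(b_g)$. For each $v$ in this set, we find the least $j$ with $v\in R_X(b_j)$ by a simultaneous binary search. We keep a partition of $(0,g]$ into intervals, and we label each $v$ with the interval that contains its $j$.

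To split an interval $(e,f]$ at its midpoint $j$, make the slow query with $S=\{b_j\}$ and $D=R_X(b_e)$. The current labels provide the membership test for $D$. The answer is precisely the set of vertices whose new label is $(e,j]$. The answers for different intervals are disjoint, so splitting all intervals in parallel costs $\tO(\vol(X))$ work. After $O(\log N)$ rounds all labels are exact. A last round, with $S=\{b_j\}$ and $D=R_X(b_{j-1})$ for every $j$, produces the trees at the same cost.

We treat all hub chains in parallel. Steps 2 and 4 each spend $\tO(\vol(X))$ work per hub, and there are $\tO(n/h)$ hubs.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{function} HubDetect($h$)\\[2pt]
Step 1: Build $G$, or its sparse subgraph if the trace is full (Lemma~\ref{l:graph}).\\
Step 2: Form the pieces, add their shortcuts, and sample their hubs.\\
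Step 3: Build the tables from the deepest pieces upward (Lemma~\ref{l:build}).\\
Step 4: Query the top piece from the sources, with $D=\emptyset$ (Lemma~\ref{l:fast}).\\
Step 5: Answer by Lemma~\ref{l:graph}.
\end{minipage}}
\caption{The \textit{HubDetect} algorithm. For $n<h$ it calls \textit{WindowDetect} instead.}\label{f:hub}
\end{figure}

\begin{proof}[Proof of Proposition~\ref{p:trade}]
Run steps two to four of Figure~\ref{f:hub}. The pieces at one depth are disjoint, so their volumes add up to at most $|G|$. By Lemmas~\ref{l:short} and~\ref{l:build}, each of the $O(\log N)$ depths costs $\tO(h^2)$ time and $\tO(n|G|/h)$ work. The procedure of Lemma~\ref{l:fast} makes no queries to other pieces, so the polylogarithmic factors do not multiply from one depth to the next.

For $h=1$, every chain and every portal is a hub. Each source in Lemma~\ref{l:fast} then lies on a hub chain, so the search there can have depth zero and the shortcuts can be omitted. No random choices remain.
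\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Choose a constant $a$, independent of $h$, such that the work in Proposition~\ref{p:trade} is $O((n|G|/h)\log^aN)$. Put $h=\lceil\log^aN\rceil$. If $n<h$, Theorem~\ref{t1} already gives polylogarithmic time and $O(mn^2)$ work. Otherwise the proposition gives polylogarithmic time and $O(n|G|)$ work, on top of the $O(mn^2)$ work of Lemma~\ref{l:graph}. The graph has size $O(mn)$ for a full trace and $O(mn^2)$ for a filtered trace. For the deterministic version, take $h=1$.
\end{proof}

\section{Conclusions and Future Work}

The length of a trace contributes only logarithmically to the parallel time of work-optimal conjunctive predicate detection. For full traces, randomization gives polylogarithmic time with work linear in the size of the vector clocks. We do not claim that this work is necessary for full traces: given direct message dependencies instead of clocks, $O(mn)$ sequential work suffices \cite{GC95}.

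For filtered traces, the remaining dependence on $n$ contains a general reachability problem. Given a directed graph with source $s$, create a process with states $(v,1)$ and $(v,2)$ for each vertex $v$, and let $(v,1)\ra(u,2)$ for each edge $(u,v)$. Add a process whose only state follows $(s,1)$. By Lemma~\ref{l:graph}, the least consistent global state contains $(v,2)$ exactly when $s$ reaches $v$. So a positive answer to the question of \cite{Garg20} for all filtered traces, even with $m=2$, would solve reachability on $n$ vertices in polylogarithmic time with $O(n^2)$ work.

Two intermediate questions remain for filtered traces. Can the $\tO(n)$ time of Theorem~\ref{t2} be achieved deterministically, or with $O(mn^2)$ work? Can $\tO(mn^2)$ work be combined with $\tO(n^{1-\varepsilon})$ time for every $m$?

\begin{thebibliography}{99}\small
\bibitem{ABPS26} V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg and T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: Near-linear work and sub-square-root depth. ICALP 2026. arXiv:2605.03892.
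\bibitem{CG98} C. M. Chase and V. K. Garg. Detection of global predicates: Techniques and their limitations. \emph{Distributed Computing} 11(4), 1998.
\bibitem{Coh96} E. Cohen. Efficient parallel shortest-paths in digraphs with a separator decomposition. \emph{J. Algorithms} 21(2), 1996.
\bibitem{FRW88} F. E. Fich, P. Ragde and A. Wigderson. Relations between concurrent-write models of parallel computation. \emph{SIAM J. Comput.} 17(3), 1988.
\bibitem{Gab00} H. N. Gabow. Path-based depth-first search for strong and biconnected components. \emph{Inform. Process. Lett.} 74, 2000.
\bibitem{Garg20} R. Garg. Fast and work-optimal parallel algorithms for predicate detection. arXiv:2008.12516, 2020.
\bibitem{GC95} V. K. Garg and C. M. Chase. Distributed algorithms for detecting conjunctive predicates. ICDCS 1995.
\bibitem{GG19} V. K. Garg and R. Garg. Parallel algorithms for predicate detection. ICDCN 2019.
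\bibitem{GW94} V. K. Garg and B. Waldecker. Detection of weak unstable predicates in distributed programs. \emph{IEEE Trans. Parallel Distrib. Syst.} 5(3), 1994.
\bibitem{HJS26} B. Haeupler, Y. Jiang and T. Saranurak. Reducing shortcut and hopset constructions to shallow graphs. SOSA 2026.
\bibitem{Jag90} H. V. Jagadish. A compression technique to materialize transitive closure. \emph{ACM Trans. Database Syst.} 15(4), 1990.
\bibitem{JaJa92} J. J\'aJ\'a. \emph{An Introduction to Parallel Algorithms}. Addison-Wesley, 1992.
\bibitem{JLS19} A. Jambulapati, Y. P. Liu and A. Sidford. Parallel reachability in almost linear work and square root depth. FOCS 2019.
\bibitem{KP26} S. Kogan and M. Parter. $\tO(1)$-depth parallel reachability faster than transitive closure. arXiv:2608.13231, 2026.
\bibitem{Lif26} G. Lifshitz. Parallel exact all-pairs shortest paths. arXiv:2612.47483.
\bibitem{MPX13} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
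\bibitem{MG03} N. Mittal and V. K. Garg. Techniques and applications of computation slicing. arXiv:cs/0303010, 2003.
\bibitem{Ope26} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, 2026.
\bibitem{PRSTV18} J. Pachocki, L. Roditty, A. Sidford, R. Tov and V. Vassilevska Williams. Approximating cycles in directed graphs: Fast algorithms for girth and roundtrip spanners. SODA 2018. arXiv:1611.00721.
\bibitem{Pass26} R. Pass. Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.
\bibitem{UY91} J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM J. Comput.} 20(1), 1991.
\end{thebibliography}

\end{document}
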